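# The Variational Family of Online Sequential Monte Carlo

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online variational sequential Monte Carlo trains a particle filter on a data stream by maximizing the expected logarithm of its likelihood estimate. We characterize the optimum of this objective. Up to a constant factor in $N$, the best online filter with $N$ particles matches ordinary variational inference over an explicit convex family. The family consists of the laws of the latent path whose prefixes are dominated by $N$ times a law that does not see future observations. The equivalence holds for every strongly mixing state-space model and every law of the data. Its error per time step is uniform in the horizon and logarithmic in the mixing constant. The upper bound covers all resampling schemes, and the lower bound is attained by multinomial resampling with twisted weights. For high-dimensional product models no twisting is needed, and the optimum solves a rate–distortion problem. We also obtain a training objective free of resampling, a closed form for the optimal model parameter in an example, and a model in which one well-placed particle outperforms exponentially many drawn from the locally optimal proposal.

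## 1. Introduction

Particle filters are a standard tool for inference in *state-space models* (SSM), and their accuracy depends heavily on the proposal kernel. *Variational sequential Monte Carlo* (VSMC; Maddison et al., 2017; Le et al., 2018; Naesseth et al., 2018) learns this kernel jointly with the model. It maximizes the expected logarithm of the filter's likelihood estimate, which is an *evidence lower bound* (ELBO). Mastrototaro and Olsson (2024) carried the idea over to data streams. Their algorithm, OVSMC, learns an amortized proposal while the filter runs, using a surrogate gradient that ignores resampling. Other work has developed differentiable resampling (Corenflos et al., 2021; Cumlin and Chatterjee, 2026) or alternative online objectives (Mastrototaro et al., 2024; Chagneux et al., 2026).

This paper asks what the optimum of the objective is. Ordinary *variational inference* (VI) projects the posterior onto a known family, and no comparable description has been available for VSMC. Maddison et al. (2017, Proposition 2) show that the bound can be tight when past states are conditionally independent of future observations, and they note that resampling makes the general case difficult. Twisting functions that see the entire data record can close the gap (Guarniero et al., 2017; Lawson et al., 2022), but they are unavailable online. For a fixed model and large $N$, the gap over $T$ steps is of order $T/N$ (Bérard et al., 2014). VSMC is often used far from that regime. The video experiment of Mastrototaro and Olsson (2024), for instance, has 20 particles for a latent state of dimension 128.

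We define a convex family $\mathcal Q_K$ of variational distributions whose dependence on future observations is limited by a factor $K$. Let $\mathcal V_T(K)$ be the best ordinary ELBO over this family, and let $\mathcal S_T(N)$ be the best ELBO of an online filter with $N$ particles. Our main result, Theorem 4.4, states that
$$
\mathcal V_T(K)-70\,\kappa T\sqrt{K/N}-6\;\le\;\mathcal S_T(N)\;\le\;\mathcal V_T(N),\qquad 1\le K\le N,
$$
where $\kappa$ bounds the one-step log-density of the model. The model may be misspecified, and $N$ may be far too small to approximate the posterior. Theorem 4.7 gives the exact limit for high-dimensional product models, where the optimum is reached by learning the proposal alone.

The closest earlier results concern the sample size at which a given method becomes accurate. Chatterjee and Diaconis (2018) determine it for importance sampling, and Bickel et al. (2008) establish weight collapse in high dimension. Snyder et al. (2015) show that the locally optimal proposal minimizes weight degeneracy among proposals that use the previous state and the current observation. Huggins and Roy (2019) and Golowich et al. (2026) bound the sampling error of given SMC algorithms. The latter also prove a worst-case lower bound for methods without look-ahead. To our knowledge, the value of the optimized objective at a prescribed particle budget has not been characterized before.

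We use several known ideas. The comparison between the SMC bound and the ELBO of the output path is due to Naesseth et al. (2018, Theorem 1). The martingale decomposition is classical (Del Moral, 2004). Truncating density ratios follows Chatterjee and Diaconis (2018), and defensive mixtures go back to Hesterberg (1995). The constraint defining $\mathcal Q_K$ is a sequential variant of maximal leakage (Issa et al., 2020). The proof of Theorem 4.7 follows the pattern of a source-coding theorem (Cover and Thomas, 2006); see Alemi et al. (2018) for rate–distortion views of the ordinary ELBO.

Section 2 fixes the setting and Section 3 introduces the variational family. Section 4 states the results, which Section 5 illustrates on two models. All proofs are in the appendices.

## 2. Background

Let $\mathsf X$ and $\mathsf Y$ be standard Borel spaces and $\mu$ a probability measure on $\mathsf X$. Densities and integrals on $\mathsf X^t$ refer to $\mu^{\otimes t}$, and all functions are jointly measurable. The model has joint density
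$$
p(x_{1:T},y_{1:T})=\prod_{t=1}^T\ell_t,\qquad \ell_t:=m_t(x_t\mid x_{t-1})\,g_t(y_t\mid x_{t-1},x_t),
$$
where $x_0$ is fixed. In the usual SSM, $g_t$ does not depend on $x_{t-1}$. The data $Y=Y_{1:T}$ have an arbitrary law.

### 2.1. Sequential Monte Carlo Methods

A *design* consists of positive proposal densities $r_t(x_t\mid x_{1:t-1},y_{1:t})$ and positive weight functions $w_t(x_{1:t},y_{1:t})$ such that $\prod_{t=1}^Tr_tw_t=p$. Equivalently,
$$
w_t=\frac{\ell_t\,\vartheta_t}{r_t\,\vartheta_{t-1}}
$$
for positive *twisting functions* $\vartheta_t(x_{1:t},y_{1:t})$ with $\vartheta_0=\vartheta_T=1$. Neither the proposals nor the twisting functions see future observations. We call the design *plain* if $w_t=\ell_t/r_t$, as in OVSMC.

> **Algorithm 1** (Particle filter). Start from $N$ empty paths with weights $\omega_0^i=1$. For $t=1,\dots,T$, independently for $i=1,\dots,N$:
>
> 1. draw $J\sim\mathsf{cat}((\omega_{t-1}^j)_{j=1}^N)$;
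> 2. draw $x\sim r_t(\cdot\mid\xi_{t-1}^J,y_{1:t})$ and set $\xi_t^i\gets(\xi_{t-1}^J,x)\in\mathsf X^t$;
> 3. set $\omega_t^i\gets w_t(\xi_t^i,y_{1:t})$.
>
> Return $\hat Z=\prod_{t=1}^T(\Omega_t/N)$, where $\Omega_t=\sum_i\omega_t^i$.

The output is unbiased (Del Moral, 2004; see also (A.1)): for every $f\ge0$,
$$
\mathbb E\Big[\hat Z\sum_{i=1}^N\frac{\omega_T^i}{\Omega_T}f(\xi_T^i)\,\Big|\,Y\Big]=\int p(x_{1:T},Y)f(x_{1:T})\,dx_{1:T}.\tag{2.1}
$$

### 2.2. Variational Inference

A *variational distribution* is a conditional density $q(x_{1:T}\mid y_{1:T})$. Under $\mathbb P_q$, the data have their given law and $X=X_{1:T}$ is drawn from $q(\cdot\mid Y)$. The two ELBOs, averaged over the data, are
$$
\mathcal L^{\mathrm{VI}}(q):=\mathbb E_q\Big[\log\frac{p(X,Y)}{q(X\mid Y)}\Big],\qquad \mathcal L_N^{\mathrm{SMC}}(r,w):=\mathbb E[\log\hat Z].
$$
We write $\mathcal S_T(N)$ for the supremum of $\mathcal L_N^{\mathrm{SMC}}$ over all designs, and $\mathcal S^\circ_T(N)$ for its supremum over plain designs.

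## 3. Variational Distributions with Limited Look-Ahead

Let $q_t(x_{1:t}\mid y_{1:T})$ be the marginal of $q$ on the first $t$ states. A *cover* is a sequence of probability densities
$$
a_t(x_{1:t-1}\mid y_{1:t-1}),\qquad b_t(x_t\mid x_{1:t-1},y_{1:t}),\qquad 1\le t\le T,
$$
with $a_1=1$. No consistency between different times is required. For $K\ge1$, let $\mathcal Q_K$ be the set of all $q$ for which some cover satisfies
$$
q_t\le K\,a_t\,b_t\quad\mathbb P_q\text{-a.s. for every }t,\tag{3.1}
$$
and put
$$
\mathcal V_T(K):=\sup_{q\in\mathcal Q_K}\mathcal L^{\mathrm{VI}}(q).
$$

The family $\mathcal Q_1$ consists of the causal distributions $\prod_tb_t$. A mixture of two densities of the form $a_tb_t$ again has this form. Hence $\{(q,K):q\in\mathcal Q_K\}$ is convex. Since $\mathcal L^{\mathrm{VI}}$ is concave, $\mathcal V_T(K)$ is the value of a convex program, and it is concave and nondecreasing in $K$.

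The connection with particles is the following. A path chosen at time $T$ must begin with one of the $N$ paths held at time $t$, and these were generated without knowledge of $y_{t+1:T}$. This gives (3.1) with $K=N$. Conversely, a filter with proposals $b_t$ and weights $a_{t+1}/(a_tb_t)$ produces particles that approximate $a_tb_t$ at every time. When $N\gg K$, they should contain a sample from $q$ whichever observations follow.

The converse faces three obstacles. The weights $a_{t+1}/(a_tb_t)$ may have infinite variance, errors accumulate over time, and a rare failure can make $\log\hat Z$ arbitrarily negative. We handle them by an entropy estimate, periodic restarts and a defensive modification of the cover, respectively.

## 4. Theoretical Results

**Assumption 4.1.** There is $\kappa\ge1$ such that $|\log\ell_t|\le\kappa$ for all $t$ and all arguments.

This follows from the strong mixing condition $\epsilon\le m_t,g_t\le1/\epsilon$ used by Mastrototaro and Olsson (2024), with $\kappa=\max\{1,2\log(1/\epsilon)\}$. Typically $\kappa$ grows linearly with the dimension. Both $\mathcal V_T$ and $\mathcal S_T$ take values in $[-\kappa T,\kappa T]$.

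The upper bound applies beyond Algorithm 1. An *online path sampler* is a randomized procedure with the following properties.

- At time $t$ it holds paths $\xi_t^1,\dots,\xi_t^N\in\mathsf X^t$, each extending a path held at time $t-1$.
- The law of these paths depends on the data only through $y_{1:t}$. The law of their first $t-1$ coordinates depends only on $y_{1:t-1}$.
- It ends with weights $W^i\ge0$ such that $\mathbb E[\sum_iW^if(\xi_T^i)\mid Y]\le\int p(\cdot,Y)f$ for every $f\ge0$.

By (2.1), Algorithm 1 is such a sampler. So are its unbiased variants with systematic, stratified or adaptive resampling, and with proposals that depend on the whole particle cloud or are adapted during the run.

**Proposition 4.2.** *Under Assumption 4.1, every online path sampler satisfies $\mathbb E[\log\sum_iW^i]\le\mathcal V_T(N)$.*

The lower bound needs (3.1) only with high probability.

**Proposition 4.3.** *Let Assumption 4.1 hold. For any $q$, any cover and $1\le K\le N$, put*
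$$
\varepsilon:=\frac KN+\frac1T\sum_{t=1}^T\mathbb P_q(q_t>Ka_tb_t).
$$
*There is a design, constructed from the model, the cover and $\varepsilon$, such that*
$$
\mathcal L_N^{\mathrm{SMC}}(r,w)\ge\mathcal L^{\mathrm{VI}}(q)-70\,\kappa T\sqrt\varepsilon-6 .
$$

Together these give the main result.

**Theorem 4.4.** *Let Assumption 4.1 hold. For every law of the data, every $T$ and all $1\le K\le N$,*
$$
\mathcal V_T(K)-70\,\kappa T\sqrt{K/N}-6\;\le\;\mathcal S_T(N)\;\le\;\mathcal V_T(N).
$$

Thus $N\ge(70/\delta)^2K$ particles attain $\mathcal V_T(K)$ within $\delta\kappa T+6$, for any $\delta\in(0,1]$. The overhead $(70/\delta)^2$ depends on neither the horizon nor the model. By Proposition 4.2, multinomial resampling with this overhead matches, to the same accuracy, every online path sampler with $K$ particles.

If the model is time-homogeneous and the data are stationary, a design for horizon $n$ can be repeated indefinitely. Replacing the state before each period by $x_0$ costs at most $2\kappa$ per period. Taking $n$ large therefore gives periodic filters with bounded memory that approach the lower bound on an infinite stream.

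The theorem also allows the filter to be optimized without differentiating through resampling. Define
$$
\mathcal J_N(q,a,b):=\mathcal L^{\mathrm{VI}}(q)-125\,\kappa T\Big(\frac1T\sum_{t=1}^T\mathbb E_q\Big[\frac{q_t}{q_t+Na_tb_t}\Big]\Big)^{1/4}.
$$
This objective involves only expectations of smooth functions of the densities along a single path drawn from $q$.

**Corollary 4.5.** *Let Assumption 4.1 hold and $N\ge2$. Every $(q,a,b)$ yields a design with $\mathcal L_N^{\mathrm{SMC}}\ge\mathcal J_N(q,a,b)-6$. Conversely, for every integer $K\le N$,*
$$
\sup\mathcal J_N\ge\mathcal S_T(K)-125\,\kappa T(K/N)^{1/4}.
$$

We next turn to plain designs in high dimension.

**Assumption 4.6.** The densities $m_t$ and $g_t$ do not depend on $t$, the process $(Y_t)_{t\ge1}$ is stationary, and $\mu$ has no atoms.

Consider the product of $d$ copies of the model, with $d$ independent copies of the data. Let $\mathcal S_{T,d}$ and $\mathcal S_{T,d}^\circ$ be the optimal ELBOs for this product; the designs need not factorize over the copies. For a single copy, define
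$$
A_t(q):=I(X_{1:t-1};Y_t\mid Y_{1:t-1})+I(X_{1:t};Y_{t+1:T}\mid Y_{1:t}),
$$
where $I$ is conditional mutual information under $\mathbb P_q$. Put
$$
\mathcal R_T(\alpha):=\sup\{\mathcal L^{\mathrm{VI}}(q):A_t(q)\le\alpha\text{ for all }t\}.
$$

**Theorem 4.7.** *Let Assumptions 4.1 and 4.6 hold. Then $\mathsf R(\alpha):=\lim_{T\to\infty}\mathcal R_T(\alpha)/T$ exists and is concave and nondecreasing. If $d^{-1}\log N_d\to\alpha\in(0,\infty)$, then*
$$
\lim_{d\to\infty}\limsup_{T\to\infty}\Big|\frac{\mathcal S^\circ_{T,d}(N_d)}{dT}-\mathsf R(\alpha)\Big|=0 .
$$
*The same holds with $\mathcal S_{T,d}$ in place of $\mathcal S^\circ_{T,d}$.*

In this limit, online VSMC is VI in which the path generated so far may carry $\log N$ nats of information about unseen observations. The horizon tends to infinity first, as it does in online learning.

## 5. Examples

### 5.1. Parameter Learning with Delayed Observations

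Let $\mathsf X=[0,1]$ with Lebesgue measure, and write $S_t=\mathbb 1\{X_t>1/2\}$. The states are independent, uniform on each half of the interval, and satisfy $\mathbb P(S_t=1)=\theta\in(0,1)$. The observation $Y_t$ is $S_{t-1}$, flipped with a known probability $\epsilon\in(0,1/2)$. The data follow the stationary model with parameter $\theta_*<1/2$. They are therefore independent Bernoulli variables with mean $\pi=\theta_*(1-\epsilon)+(1-\theta_*)\epsilon$. Let $h$ be the binary entropy.

**Proposition 5.1.** *For $\alpha>0$, let $D_\alpha$ be the smallest $D\in[\epsilon,1/2]$ with $h(D)\ge h(\pi)-\alpha/2$. The limiting objective $\theta\mapsto\mathsf R_\theta(\alpha)$ has the unique maximizer*
$$
\theta_\alpha=\frac{\pi-D_\alpha}{1-2D_\alpha}.
$$

This is the reproduction probability of Shannon's optimal lossy code for the data at Hamming distortion $D_\alpha$. It is strictly below $\theta_*$ whenever $D_\alpha>\epsilon$, and it tends to zero as $\alpha\to0$. The bias belongs to the objective itself, so exact gradients and richer proposals cannot remove it.

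### 5.2. A Hidden State with Rare Jumps

The proposal update of OVSMC ascends the expectation of $\log\Omega_t$ with the ancestors held fixed. The conditional mean of $\Omega_t$ does not depend on the proposal. By Jensen's inequality, this criterion is maximized exactly when each weight is constant given its ancestor, that is, by the locally optimal proposal $r_t\propto\ell_t$. The next example shows how far this can be from the optimum of the ELBO. It is a version of the kidnapped-robot problem (see Lenser and Veloso, 2000).

Let $\mathsf X=\mathsf Y=\{1,\dots,M\}$ with uniform reference measures, where $M\ge6$. With probability $1/M$ the state is redrawn uniformly, and otherwise it stays. With probability $1/M$ the observation $Y_t$ is uniform, and otherwise it equals $X_{t-1}$. The data follow the model. Here $\kappa=2\log M$, and the log-likelihood per step is at most $\log M$.

**Proposition 5.2.** *Consider plain designs for this model.*

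1. *With the locally optimal proposal and any $N\le M/6$,*
$$
\limsup_{T\to\infty}\mathcal L_N^{\mathrm{SMC}}/T\le0 .
$$
2. *With the proposal $r_t(x_t\mid y_t)=m(x_t\mid y_t)$ and $N=1$,*
$$
\liminf_{T\to\infty}\mathcal L_1^{\mathrm{SMC}}/T\ge\log(M-1)-16M^{-1}\log M .
$$

As $M\to\infty$, one particle gives a vanishing gap per step. The locally optimal proposal loses at least about $\log M$ per step, even with $e^{\kappa/2}/6$ particles.

## 6. Conclusions

We have identified the variational family behind online VSMC. Optimizing an $N$-particle filter is equivalent, up to a constant factor in $N$, to a convex problem in which the particles appear only as a bound on look-ahead. This describes the objective at particle budgets where the filter does not approximate the posterior.

The results concern the optimum over all measurable designs. They do not bound the cost of representing or finding a good design. For plain designs we prove the matching lower bound only in the product limit, with proposals that use a window of the past. Methods that move or marginalize past states, such as the marginal filter of Lai et al. (2022), are not covered by Proposition 4.2. We do not know whether the exponent $1/2$ in Theorem 4.4 is optimal, and the extension to unbounded log-densities remains open.

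## Appendix A. Proof of Theorem 4.4

The proof has four parts.

- **Preliminaries (Section A.1)** set up the particle estimates.
- **Intermediate results (Section A.2)** control these estimates and treat a single block of time.
- **Main proofs (Section A.3)** establish the upper bound and join the blocks.
- **Auxiliary results (Section A.4)** contain a deterministic truncation lemma.

### A.1. Preliminaries

In Sections A.1, A.2 and A.4 the observations are fixed and omitted from the notation. For $\varphi\ge0$ on $\mathsf X^n$, let $\varphi_t$ be its marginal on the first $t$ coordinates. Put $\psi(z):=z\log z$.

Run Algorithm 1 for $n$ steps with positive proposal densities $r_t$ and arbitrary positive weight functions $G_t$. Let $\eta_t^N$ be the unweighted empirical measure of the paths at time $t$, and let $(\mathcal F_t)$ be the filtration of the algorithm. Define
$$
\gamma_t:=\prod_{s\le t}r_s\prod_{s<t}G_s,\qquad\Gamma_t:=\prod_{s<t}\eta_s^N(G_s),\qquad\hat\nu(\varphi):=\Gamma_n\,\eta_n^N(\varphi/\gamma_n).
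$$
Given $\mathcal F_{t-1}$, the number $\Gamma_t$ is known and the new paths are independent and identically distributed. Averaging over the selection and the mutation gives, for $\varphi\ge0$ on $\mathsf X^t$,
$$
\mathbb E[\Gamma_t\,\eta_t^N(\varphi/\gamma_t)\mid\mathcal F_{t-1}]=\Gamma_{t-1}\,\eta_{t-1}^N(\varphi_{t-1}/\gamma_{t-1}).\tag{A.1}
$$
For $t=1$ the right side is read as $\int\varphi$. Iterating shows that $\mathbb E\,\hat\nu(\varphi)=\int\varphi$ and $\mathbb E\,\Gamma_t=\int\gamma_t$.

### A.2. Intermediate results

The first lemma requires no second moments of the weights.

**Lemma A.1.** *Suppose that $\int\gamma_t\le1$ and $\varphi_t\le\Lambda\gamma_t$ for all $t\le n$, and put $z=\int\varphi$. Then*
$$
\mathbb E\big[(\sqrt{\hat\nu(\varphi)}-\sqrt z)^2\big]\le\mathbb E[\psi(\hat\nu(\varphi))]-\psi(z)\le\Lambda n/N .
$$

*Proof.* We may assume $z>0$. Let $M_0=z$ and $M_t=\Gamma_t\eta_t^N(\varphi_t/\gamma_t)$. By (A.1), this is a nonnegative martingale with $M_n=\hat\nu(\varphi)$.

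Given $\mathcal F_{t-1}$, the variable $M_t$ is an average of $N$ independent variables with values in $[0,\Lambda\Gamma_t]$ and mean $M_{t-1}$. Its conditional variance is therefore at most $\Lambda\Gamma_tM_{t-1}/N$. On $\{M_{t-1}>0\}$, the inequality $\log x\le x-1$ gives
$$
\mathbb E[\psi(M_t)\mid\mathcal F_{t-1}]-\psi(M_{t-1})=\mathbb E\Big[M_t\log\frac{M_t}{M_{t-1}}\,\Big|\,\mathcal F_{t-1}\Big]\le\frac{\operatorname{Var}(M_t\mid\mathcal F_{t-1})}{M_{t-1}}\le\frac{\Lambda\Gamma_t}N .
$$
On $\{M_{t-1}=0\}$ the left side vanishes. Since $\mathbb E\,\Gamma_t\le1$, summing over $t$ proves the second inequality. The first follows from $(\sqrt x-\sqrt z)^2\le x\log(x/z)-x+z$ and $\mathbb E M_n=z$. ∎

**Lemma A.2.** *Suppose that $\int\gamma_t\le1$, and let $\rho$ be a probability density with $\rho_t\le\Lambda\gamma_t$, for all $t\le n$. Put $W=\hat\nu(\rho)$. For every $u:\mathsf X^n\to[0,1]$,*
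$$
\mathbb E\Big[\frac{\hat\nu(\rho u)}W\,\mathbb 1\{W\ge e^{-3}\}\Big]\ge\int\rho u-\frac{13}4\,\frac{\Lambda n}N .
$$

*Proof.* Put $U=\hat\nu(\rho u)$, $V=\hat\nu(\rho(1-u))$ and $\bar u=\int\rho u$. Write
$$
(\sqrt U,\sqrt V)=\sqrt W(\cos\beta,\sin\beta),\qquad(\sqrt{\bar u},\sqrt{1-\bar u})=(\cos\beta_0,\sin\beta_0),
$$
with $\beta=\beta_0$ if $W=0$. Let $R=\cos^2\beta$, so that $WR=U$. Then $\mathbb E[W(R-\bar u)]=0$ and $|R-\bar u|\le|\sin(\beta-\beta_0)|$.

Since $(1-W)^2+4W=(1+W)^2$, the Cauchy–Schwarz inequality gives
$$
|1-W|\,|\sin(\beta-\beta_0)|\le1+W-2\sqrt W\cos(\beta-\beta_0)=(\sqrt U-\sqrt{\bar u})^2+(\sqrt V-\sqrt{1-\bar u})^2 .
$$
Lemma A.1, applied to $\rho u$ and $\rho(1-u)$, now yields
$$
|\mathbb ER-\bar u|=|\mathbb E[(1-W)(R-\bar u)]|\le2\Lambda n/N .
$$

The function $\psi(x)-x+1$ is nonnegative and is at least $1-4e^{-3}>4/5$ on $[0,e^{-3}]$. Lemma A.1, applied to $\rho$, gives $\mathbb P(W<e^{-3})\le\frac54\Lambda n/N$. As $R\le1$, the claim follows. ∎

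We now construct the filter for one block. Let $\bar p$ be a function on $\mathsf X^n$ with $|\log\bar p|\le\kappa n$, let $(a_t,b_t)_{t\le n}$ be a cover, and put $H=e^{2\kappa n}$. Starting from $\gamma_0=1$, define recursively
$$
\bar a_t:=\frac{1+\gamma_{t-1}+(a_t\wedge H)}{z_t},\qquad r_t:=\frac{1+\big(b_t\wedge(H/\bar a_t)\big)}{z_t'},\qquad\gamma_t:=\bar a_tr_t.\tag{A.2}
$$
The normalizers $z_t\in[2,3]$ and $z_t'(x_{1:t-1})\in[1,2]$ make $\bar a_t$ and $r_t$ probability densities. The weight functions are
$$
G_t:=\bar a_{t+1}/\gamma_t\quad(t<n),\qquad G_n:=\bar p/\gamma_n.\tag{A.3}
$$
With these choices $\gamma_t$ agrees with its definition in Section A.1, and $\int\gamma_t=1$. Moreover $\prod_tr_tG_t=\bar p$, and the filter returns $\hat\nu(\bar p)$.

**Proposition A.3.** *Let $q$ be a probability density on $\mathsf X^n$ and $K\ge1$. Suppose that $0\le\tilde q\le q$, $\int\tilde q=1-v$ and $\tilde q_t\le Ka_tb_t$ for all $t$. Then the filter (A.2)–(A.3) satisfies*
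$$
\mathbb E[\log\hat\nu(\bar p)]\ge\int q\log\frac{\bar p}q-6-2\kappa nv-\frac{120\,\kappa Kn^2}N .
$$

*Proof.* We first bound the estimate from below surely. From (A.2),
$$
\gamma_t\le\bar a_t+H\le\tfrac12(1+\gamma_{t-1}+H)+H,
$$
so $\gamma_t\le4H$ by induction. Also $G_t\ge1/3$ for $t<n$. Hence
$$
\log\hat\nu(\bar p)\ge-(n-1)\log3-\kappa n-\log(4H)\ge-5\kappa n.\tag{A.4}
$$

Next, we have $\gamma_t\ge\frac12[\bar a_t+((\bar a_tb_t)\wedge H)]$ and $\bar a_t\ge\frac13[1+(a_t\wedge H)]$. Considering separately $a_t\ge H$ and $a_t<H$, we obtain
$$
6\gamma_t\ge1+\big((a_tb_t)\wedge H\big).\tag{A.5}
$$

Let $\rho=(\tilde q\wedge H)+c$, where the constant $c\in[v,1]$ makes $\rho$ a probability density. Since $\mu$ is a probability measure, (A.5) gives
$$
\rho_t\le\big((Ka_tb_t)\wedge H\big)+1\le6K\gamma_t .
$$
Put $f=\log(\bar p/(1+\rho))$. As $1\le1+\rho\le eH$, we have $-5\kappa n\le f\le\kappa n$. Thus $u=(f+5\kappa n)/(6\kappa n)$ takes values in $[0,1]$.

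Let $W=\hat\nu(\rho)$. Since $\bar p\ge\rho e^f$, Jensen's inequality gives, on $\{W\ge e^{-3}\}$,
$$
\log\hat\nu(\bar p)\ge\log W+\frac{\hat\nu(\rho f)}W\ge-3-5\kappa n+6\kappa n\,\frac{\hat\nu(\rho u)}W .
$$
On the complementary event we use (A.4). Lemma A.2 with $\Lambda=6K$ then yields
$$
\mathbb E[\log\hat\nu(\bar p)]\ge-3-5\kappa n+6\kappa n\Big(\int\rho u-\frac{39Kn}{2N}\Big)=\int\rho f-3-\frac{117\,\kappa Kn^2}N .
$$
Lemma A.4 below completes the proof. ∎

### A.3. Proof of the main results

*Proof of Proposition 4.2.* Put $\hat Z=\sum_iW^i$. We may assume $\hat Z>0$ a.s., since otherwise $\mathbb E\log\hat Z=-\infty$. Choose $X=\xi_T^i$ with probability $W^i/\hat Z$. For every $f\ge0$,
$$
\mathbb E[\hat Zf(X)\mid Y]\le\int p(\cdot,Y)f .
$$
Hence $X$ has a conditional density $q$ given $Y$, and $\mathbb E[\hat Z\mid X,Y]\le p(X,Y)/q(X\mid Y)$. By Jensen's inequality, $\mathbb E\log\hat Z\le\mathcal L^{\mathrm{VI}}(q)$.

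It remains to show that $q\in\mathcal Q_N$. The law of a uniformly chosen path at time $t$ disintegrates as
$$
\mathsf A_t(dx_{1:t-1}\mid y_{1:t-1})\,\mathsf B_t(dx_t\mid x_{1:t-1},y_{1:t}).
$$
The prefix $X_{1:t}$ is one of the $N$ paths at time $t$. Its conditional law given $Y$ is therefore at most $N\,\mathsf A_t\otimes\mathsf B_t$. Taking absolutely continuous parts gives $q_t\le Na_tb_t$, where $a_t$ and $b_t$ are the densities of the absolutely continuous parts of $\mathsf A_t$ and $\mathsf B_t$. Spreading their missing mass uniformly turns them into a cover and preserves the inequality. ∎

*Proof of Proposition 4.3.* The plain design with $r_t=1$ has $\log\hat Z\ge-\kappa T$, while $\mathcal L^{\mathrm{VI}}(q)\le\kappa T$. This settles the case $\sqrt\varepsilon\ge1/35$. Otherwise let $L=\lceil1/(4\sqrt\varepsilon)\rceil$. Split $\{1,\dots,T\}$ into consecutive blocks of length $L$, the last possibly shorter. There are at most $1+T/L$ blocks.

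*Decoupling the blocks.* For a block $B$, let $p^B$ be the product of $\ell_t$ over $t\in B$, omitting the first factor unless $B$ is the first block. Then $p^B$ involves only the states in $B$, and
$$
\Big|\log p-\sum_B\log p^B\Big|\le\kappa T/L.\tag{A.6}
$$
Let $q^B$ be the marginal of $q$ on these states. Superadditivity of relative entropy gives $\int\psi(q)\ge\sum_B\int\psi(q^B)$. Therefore
$$
\mathcal L^{\mathrm{VI}}(q)\le\sum_B\mathbb E\int q^B\log\frac{p^B}{q^B}+\kappa T/L.\tag{A.7}
$$

*A cover for each block.* Suppose that $B$ starts at $s$. For $t\in B$, put
$$
a_t^B=\int a_t\,dx_{1:s-1},\qquad b_t^B=\frac1{a_t^B}\int a_tb_t\,dx_{1:s-1},
$$
with $b_t^B=1$ where the ratio is undefined. These densities depend on the data only through $y_{1:t-1}$ and $y_{1:t}$, respectively. Let $\tilde q^B$ be the marginal on $B$ of
$$
q\,\mathbb 1\{q_t\le Ka_tb_t\text{ for all }t\in B\}.
$$
Then $\tilde q^B\le q^B$, and the marginal of $\tilde q^B$ on $x_{s:t}$ is at most $Ka_t^Bb_t^B$. Its missing mass $v_B$ satisfies $\mathbb E\,v_B\le\sum_{t\in B}\mathbb P_q(q_t>Ka_tb_t)$.

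*The design.* On each block use (A.2)–(A.3) with $\bar p=p^B$ and the cover $(a^B,b^B)$. Set $w_t=G_t$ for $t<T$ and $w_T=G_T\,p/\prod_Bp^B$. Each $r_t$ and $w_t$ depends on the data only through $y_{1:t}$, and $\prod_tr_tw_t=p$. Hence $(r,w)$ is a design.

Within a block, $r_t$ and $G_t$ ignore the states of earlier blocks. Given $Y$, the coordinates in $B$ thus form the particle system of Proposition A.3. Denote its estimate by $\hat Z_B$. By (A.6), $\log\hat Z\ge\sum_B\log\hat Z_B-\kappa T/L$. Combining this with Proposition A.3 and (A.7) gives
$$
\mathcal L^{\mathrm{VI}}(q)-\mathbb E\log\hat Z\le\frac{2\kappa T}L+6\Big(1+\frac TL\Big)+120\,\kappa LT\varepsilon\le6+\kappa T\Big(\frac8L+120L\varepsilon\Big).
$$
Finally, $8/L\le32\sqrt\varepsilon$ and $120L\varepsilon\le30\sqrt\varepsilon+120\varepsilon\le34\sqrt\varepsilon$. ∎

*Proof of Theorem 4.4.* The upper bound is Proposition 4.2. For the lower bound, apply Proposition 4.3 to any $q\in\mathcal Q_K$ and its cover, for which $\varepsilon=K/N$. ∎

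*Proof of Corollary 4.5.* Let $s=T^{-1}\sum_t\mathbb E_q[q_t/(q_t+Na_tb_t)]$. Since $\mathbb E_q[a_tb_t/q_t]\le1$, Jensen's inequality gives $s\ge1/(N+1)$. Hence $K'=N\sqrt s$ lies in $[1,N]$.

On $\{q_t>K'a_tb_t\}$, the ratio defining $s$ exceeds $K'/(K'+N)\ge\sqrt s/2$. By Markov's inequality, Proposition 4.3 applies with $K'$ and $\varepsilon\le3\sqrt s$. As $70\sqrt3<125$, the first claim follows.

If $q\in\mathcal Q_K$, its cover gives $s\le K/N$. The second claim then follows from $\mathcal V_T(K)\ge\mathcal S_T(K)$. ∎

### A.4. Auxiliary results

**Lemma A.4.** *With $\rho$ and $f$ as in the proof of Proposition A.3,*
$$
\int\rho f\ge\int q\log\frac{\bar p}q-2\kappa nv-3 .
$$

*Proof.* Put $\hat q=\tilde q\wedge H$, so that $\rho=\hat q+c$ and $\int(\tilde q-\hat q)=c-v$. The density $\rho$ arises from $q$ by moving mass $c$. Hence
$$
\int\rho\log\bar p\ge\int q\log\bar p-2\kappa nc .
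$$
The function $\psi$ is superadditive and at least $-1$. Also $\psi(\tilde q)\ge\psi(\hat q)+(\tilde q-\hat q)\log H$. Therefore
$$
\int\psi(q)\ge\int\psi(\tilde q)-1\ge\int\psi(\hat q)+2\kappa n(c-v)-1 .
$$
Convexity and $\psi'(z)\le z$ give $\psi(\rho)\le\psi(\hat q)+c\rho$, so $\int\psi(\rho)\le\int\psi(\hat q)+1$. Finally, $\rho\log(1+\rho)\le\psi(\rho)+1$. Combining the four inequalities proves the lemma. ∎

## Appendix B. Proof of Theorem 4.7

### B.1. Properties of the information constraint

It suffices to consider $q$ with $\mathcal L^{\mathrm{VI}}(q)>-\infty$, that is, with $\mathbb E_q\log q<\infty$. Under $\mathbb P_q$, let $a_t^*$ be the conditional density of $X_{1:t-1}$ given $Y_{1:t-1}$. Let $b_t^*$ be that of $X_t$ given $(X_{1:t-1},Y_{1:t})$. Their logarithms are integrable, because the corresponding relative entropies with respect to the reference measure are at most $\mathbb E_q\log q$. The chain rule and the nonnegativity of relative entropy give
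$$
A_t(q)=\mathbb E_q\log\frac{q_t}{a_t^*b_t^*}=\min_{a_t,b_t}\mathbb E_q\log\frac{q_t}{a_tb_t}.\tag{B.1}
$$

The minimum is approached by covers that are bounded above and away from zero. Indeed, clip $a_t^*$ to $[1/M,M]$ and normalize it to obtain $a_t$. Then
$$
\log(a_t^*/a_t)\le\log(1+1/M)+\log_+(a_t^*/M),
$$
and the expectation of the right side tends to zero as $M\to\infty$. The same applies to $b_t^*$.

Mutual information is convex in the channel, so $A_t$ is convex in $q$. Hence $\mathcal R_T$ is concave, and it is clearly nondecreasing.

Let $q$ and $q'$ be feasible for horizons $T$ and $T'$, and concatenate them independently. The result is feasible for horizon $T+T'$. To see this, apply (B.1), using after time $T$ the shifted cover of $q'$ with $a'_t$ multiplied by $q$. By stationarity,
$$
\mathcal R_{T+T'}(\alpha)\ge\mathcal R_T(\alpha)+\mathcal R_{T'}(\alpha)-2\kappa .
$$
Fekete's lemma shows that $\mathsf R$ exists. It is concave and nondecreasing, and hence continuous on $(0,\infty)$.

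### B.2. Upper bound

Let $\mathbf q\in\mathcal Q_N$ be a variational distribution with finite ELBO for the product model. By (B.1), $A_t(\mathbf q)\le\log N$. Let $q^j$ be the conditional density of the $j$th state sequence given the $j$th data sequence. Superadditivity and convexity of relative entropy give $\mathcal L^{\mathrm{VI}}(\mathbf q)\le\sum_j\mathcal L^{\mathrm{VI}}(q^j)$.

If the pairs $(V^j,W^j)$ are independent over $j$, then for any $\mathbf U=(U^j)_j$ the chain rule yields
$$
I(\mathbf U;\mathbf V\mid\mathbf W)=\sum_jI\big(\mathbf U,(W^i)_{i\ne j},(V^i)_{i<j};V^j\mid W^j\big)\ge\sum_jI(U^j;V^j\mid W^j).
$$
Applying this to both terms of $A_t$ gives $\sum_jA_t(q^j)\le\log N$.

The average $\bar q=d^{-1}\sum_jq^j$ therefore satisfies $A_t(\bar q)\le d^{-1}\log N$ and $\mathcal L^{\mathrm{VI}}(\mathbf q)\le d\,\mathcal L^{\mathrm{VI}}(\bar q)$. By Proposition 4.2,
$$
\mathcal S_{T,d}^\circ(N)\le\mathcal S_{T,d}(N)\le d\,\mathcal R_T(d^{-1}\log N).\tag{B.2}
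$$

### B.3. Lower bound

Fix $n$ and $\delta\in(0,\alpha/4)$. Let $q$ be a distribution for one copy and horizon $n$, with finite ELBO and $A_t(q)\le\alpha-4\delta$ for all $t$. Choose a cover, bounded above and away from zero, such that $\mathbb E_q\log(q_t/(a_tb_t))\le\alpha-3\delta$.

Put $a_{n+1}=q$, $\lambda_1=e^{-\kappa}$ and $\lambda_t=\ell_t$ for $t\ge2$. Let $\sigma_t=\mathbb E_q\log(\lambda_ta_t/a_{t+1})$. The sum telescopes, giving
$$
\sum_{t=1}^n\sigma_t\ge\mathcal L^{\mathrm{VI}}(q)-2\kappa.\tag{B.3}
$$
We build a particle system on $k=d-1$ copies and use the remaining copy to realize its weights by a plain design. Below, bold symbols denote products over the first $k$ copies.

*A system with capped weights.* Put $K=e^{k(\alpha-2\delta)}$ and $c_t=e^{k(\sigma_t-\delta)}$, and define
$$
E_t=\{\mathbf q_t\le K\mathbf a_t\mathbf b_t\}\cap\{\boldsymbol\lambda_t\mathbf a_t\ge c_t\mathbf a_{t+1}\}.
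$$
Given the data, $E_t$ depends only on the first $t$ states. By the law of large numbers, $E=\bigcap_tE_t$ has $\mathbb P_{\mathbf q}$-probability tending to one as $d\to\infty$.

Consider the system with $N_d$ particles, proposals $\mathbf b_t$ and weights
$$
G_t=\min\Big\{\frac{\mathbf a_{t+1}}{\mathbf a_t\mathbf b_t},\frac{\boldsymbol\lambda_t}{c_t\mathbf b_t}\Big\}\quad(t<n),\qquad G_n=\frac{\boldsymbol\lambda_n}{c_n\mathbf b_n}.
$$
Then $\gamma_t\le\mathbf a_t\mathbf b_t$, with equality on $\bigcap_{s<t}E_s$. Hence $\int\gamma_t\le1$, and $\varphi=\mathbf q\,\mathbb 1_E$ satisfies $\varphi_t\le K\gamma_t$. On $E$ we have $\gamma_nG_n=\boldsymbol\lambda_n\mathbf a_n/c_n\ge\mathbf q$. It follows that
$$
\prod_{t=1}^n\eta_t^N(G_t)\ge\hat\nu(\varphi).
$$

We have $Kn/N_d\to0$, and $\int\varphi\to1$ in probability. Lemma A.1, applied conditionally on the data, shows that $\hat\nu(\varphi)\to1$ in probability. Moreover $\log G_t\ge-Ck$ for a constant $C$ independent of $d$. Therefore
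$$
\mathbb E\log\prod_{t=1}^n\eta_t^N(G_t)\ge-o(d).\tag{B.4}
$$

*Realization by a plain design.* Repeat this system on consecutive blocks of length $n$, indexing time within the current block. Given a path, draw the first $k$ coordinates of the new state from $\mathbf b_t$ and compute
$$
s=e^{-\kappa}c_tG_t\mathbf b_t/\boldsymbol\ell_t .
$$
Whatever the state preceding the block, $\boldsymbol\lambda_t\le\boldsymbol\ell_t$. Thus $0<s\le e^{-\kappa}$.

Let $\ell$ be the model factor of the last copy, viewed as a function of its new state, so that $\int\ell\ge s$. Fix $\zeta\in(0,1)$. Since $\mu$ has no atoms, we may identify it with Lebesgue measure on $[0,1]$. Choose the initial interval $F$ with $\int_F\ell=(1-\zeta)s$, and put $z=\int_{F^c}\ell\ge\zeta s$. Draw the last coordinate from the positive density
$$
\frac\ell s\,\mathbb 1_F+\frac{\zeta\ell}z\,\mathbb 1_{F^c}.
$$
With conditional probability $1-\zeta$, the plain weight of the new particle is exactly $e^{-\kappa}c_tG_t$. Otherwise it is at least this large. On a final incomplete block use $r_t=1$, which contributes at least $-\kappa dn$.

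For fixed $T$ and $d$, this filter can be coupled with the system having weights $e^{-\kappa}c_tG_t$, so that they agree with probability at least $1-N_dT\zeta$. The latter weights are bounded above and away from zero, and the former obey the same lower bound. Letting $\zeta\to0$ shows that $\mathcal S^\circ_{T,d}(N_d)$ is at least the expected log-estimate of the latter system.

The constant factors $e^{-\kappa}c_t$ do not affect resampling. By stationarity and (B.4), every complete block contributes at least $\sum_t\log c_t-\kappa n-o(d)$, with the same remainder for each block. Using (B.3) and optimizing over $q$, we obtain
$$
\liminf_{d\to\infty}\liminf_{T\to\infty}\frac{\mathcal S^\circ_{T,d}(N_d)}{dT}\ge\frac{\mathcal R_n(\alpha-4\delta)-2\kappa}n-\delta .
$$
Let $n\to\infty$ and then $\delta\to0$. Together with (B.2) and the continuity of $\mathsf R$, this proves the theorem. ∎

## Appendix C. Details on the examples of Section 5

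### C.1. Proof of Proposition 5.1

Let $Y$ be a single Bernoulli$(\pi)$ observation. For a conditional density $k(x\mid y)$, put
$$
F_\theta(k)=\mathbb E\log\frac{m_\theta(X)\,g(Y\mid X)}{k(X\mid Y)}.
$$
We first show that
$$
\mathsf R_\theta(\alpha)=\sup\{F_\theta(k):I(X;Y)\le\alpha/2\}.\tag{C.1}
$$
The distribution $q=\prod_{t<T}k(x_t\mid y_{t+1})$ has $A_t(q)\le2I(X;Y)$ and ELBO $TF_\theta(k)+O(1)$. This proves one inequality.

Conversely, let $q$ be feasible with finite ELBO. For $t<T$, let $k_t$ be the conditional density of $X_t$ given $Y_{t+1}$, and let $I_t=I(X_t;Y_{t+1})$. Put $k_T=1$ and $I_0=I_T=0$. Independence of the observations gives $I_{t-1}+I_t\le A_t(q)\le\alpha$. Hence $\bar k=T^{-1}\sum_tk_t$ is feasible in (C.1). As in Section B.2,
$$
\mathcal L^{\mathrm{VI}}(q)\le\sum_tF_\theta(k_t)+O(1)\le TF_\theta(\bar k)+O(1),
$$
which proves (C.1).

Averaging $k$ over each half of $[0,1]$ neither lowers $F_\theta$ nor raises the mutual information. We may therefore optimize over the law of $S=\mathbb 1\{X>1/2\}$ given $Y$, and the supremum is attained. Put $D=\mathbb P(S\ne Y)$, and let $\operatorname{kl}$ be the binary relative entropy. Then
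$$
I(S;Y)=h(\pi)-h(D)+I(S;S\oplus Y)
$$
and
$$
F_\theta(k)=-h(\pi)-\operatorname{kl}(D\,\|\,\epsilon)-I(S;S\oplus Y)-\operatorname{kl}(\mathbb P(S=1)\,\|\,\theta).
$$

The constraint forces $h(D)\ge h(\pi)-\alpha/2$. Among such $D$, the term $\operatorname{kl}(D\,\|\,\epsilon)$ is uniquely minimized at $D_\alpha$. Thus $\mathsf R_\theta(\alpha)\le-h(\pi)-\operatorname{kl}(D_\alpha\,\|\,\epsilon)$.

Equality requires $S$ to be Bernoulli$(\theta)$ and $S\oplus Y$ to be an independent Bernoulli$(D_\alpha)$ variable. This means that $\pi=\theta(1-D_\alpha)+(1-\theta)D_\alpha$, that is, $\theta=\theta_\alpha$. Since $D_\alpha<\pi<1/2$, we have $\theta_\alpha\in(0,1/2)$. The corresponding law has $I(S;Y)=h(\pi)-h(D_\alpha)\le\alpha/2$, so it is feasible. ∎

### C.2. Proof of Proposition 5.2

Both $m$ and $g$ equal $M-1+1/M$ when their arguments agree, and $1/M$ otherwise.

*Part 1.* The observation $Y_t$ does not depend on $X_t$ given $X_{t-1}$. The locally optimal proposal is therefore $m$, and the weights are values of $g$. Let $C_t$ be the set of current states of the particles at time $t$.

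Condition on the last redraw of the true state up to time $t$ occurring at time $t-j$. The value drawn is uniform and independent of $C_{t-j}$. It belongs to $C_t$ only if it belongs to $C_{t-j}$ or is produced by a redraw in one of the $Nj$ later particle mutations. This has probability at most $(N/M)(1+j/M)$. Summing over the geometric law of $j$ gives
$$
\mathbb P(X_t\in C_t)\le(1-1/M)^t+2N/M,
$$
and hence $\mathbb P(Y_{t+1}\in C_t)\le(1-1/M)^t+3N/M$.

If $Y_{t+1}\notin C_t$, all weights at time $t+1$ equal $1/M$. In any case they are at most $M$. Therefore
$$
\limsup_{t\to\infty}\mathbb E\log(\Omega_t/N)\le(6N/M-1)\log M\le0 .
$$

*Part 2.* Let $x_t$ be the state of the single particle. Its weight is
$$
\omega_t=\frac{m(x_t\mid x_{t-1})\,g(Y_t\mid x_{t-1})}{m(x_t\mid Y_t)}.
$$
This is at least $M-1$ if $x_{t-1}=Y_t$, and it is always at least $M^{-3}$. For $t\ge2$, each of the four equalities
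$$
x_{t-1}=Y_{t-1}=X_{t-2}=X_{t-1}=Y_t
$$
fails with probability at most $1/M$. Hence $\mathbb E\log\omega_t\ge\log(M-1)-16M^{-1}\log M$. ∎
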